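# A Box Meets a Diagonal: A Short Proof of the Quantum Separation for One-Bit Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-bit quantizer keeps a single sign per weight, although different deployment contexts may prefer different signs. Ichikawa and Mishima showed that a quantum random access code lowers the ideal reconstruction risk of a row precisely when no sign vector is optimal for all contexts. They also gave a number of measurement shots that suffices to keep this advantage. We prove their theorem in three short steps, starting from Born's rule and using no auxiliary lemma. The argument never solves for an optimal scale and never evaluates either optimum. Instead, it observes that the optimal sign choices form a box and the classical choices form a diagonal. As a result, the nondegeneracy hypothesis of the original theorem can be dropped. A short addition gives a strictly smaller shot threshold, which is exact on the two-input family where one qubit is known to beat one bit.

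## 1 Introduction

Post-training quantization (PTQ) approximates the weights of a trained layer by low-precision ones, with error measured on the layer's inputs (Frantar et al., 2022). At one bit per weight, each row becomes a sign vector times a scale. A layer used in several contexts can cheaply keep one scale for each context, but it has room for only one sign vector per row.

Ichikawa and Mishima (2026) relax this restriction with Quantum Random Access Quantization (QRAQ). A small quantum register holds the signs that all contexts want for one weight, and each context estimates its own sign by measuring copies of the register. Their main theorem says when this improves on shared signs. Its proof uses four lemmas on the readout, followed by eight steps that compute and compare the optimal risks.

The optimal risks need not be computed. In the ideal limit, the classical and quantum schemes minimize the same function, the first over a subset of the domain of the second. They tie exactly when that subset contains a global minimizer. Shot noise then adds a nonnegative penalty, which can be read from one orthogonal expansion.

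> **Main takeaway**
>
> | Box | Diagonal | Noise |
> |---|---|---|
> | The optimal sign tuples form a product $\mathcal M_1\times\cdots\times\mathcal M_K$. | Classical memory allows only tuples $(c,\dots,c)$. The ideal gap vanishes exactly when one of them lies in the box. | Each shot contributes one orthogonal error term. Together they add a penalty proportional to $1/S$. |

This note provides:

- a self-contained proof of the whole theorem, with the original constants, for any number of contexts and arbitrary positive semidefinite covariances;
- a smaller shot threshold, from which the single-shot advantage of Ichikawa and Mishima also follows.

Sections 3 and 4 set up the model, and Section 5 describes the results. Appendix A gives precise statements and proofs. The main theorem is proved entirely in Appendix A.1.

## 2 Related Work

**The QRAQ separation.** The model and the main theorem are due to Ichikawa and Mishima (2026), and theirs is the only earlier proof we know. We retain two of its ideas: separating the risk into bias and noise, and bounding the noisy optimum by testing an ideal optimizer. They also treat a two-input family by a separate calculation with reoptimized scales, noting that their general threshold cannot certify a single shot there.

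**Anticommuting observables and random access codes.** Quantum random access codes were studied by Ambainis et al. (1999). Wehner and Winter (2008) analyze states built from anticommuting observables, and Chailloux et al. (2016) encode $K$ bits with bias $1/\sqrt K$ in $\lfloor K/2\rfloor$ qubits. The trace calculation in our first step is standard in this literature and also appears in the original proof.

**Information and noise in optimization.** The ideal part of the theorem is an instance of the value-of-information principle (Savage, 1954; Good, 1967): seeing the context before acting helps unless one action is best in every context. It is also well known that independent noise adds a ridge penalty to a quadratic loss (Bishop, 1995; Wager et al., 2013). Our smaller threshold uses shrinkage, as in ridge regression (Hoerl and Kennard, 1970). These citations are for credit, and no proof below depends on them.

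## 3 Preliminaries

**Notation.** Fix a row $w\in\mathbb R^M$ of a weight matrix. The theorem concerns one row at a time, so we omit the row index. There are $K\ge2$ contexts. Context $\tau$ has probability $\pi_\tau>0$ and activation covariance $\Sigma_\tau\succeq0$. With $e_1,\dots,e_M$ the standard basis, put
$$
\|v\|_\tau^2=v\Sigma_\tau v^\top,\qquad T_\tau=\operatorname{Tr}\Sigma_\tau=\sum_{j=1}^M\|e_j\|_\tau^2 .
$$

**Context-aware one-bit PTQ.** A *design* $x=(b_\tau,\mu_\tau)_{\tau=1}^K$ assigns to each context a sign vector $b_\tau\in\{\pm1\}^M$ and a scale $\mu_\tau\in\mathbb R$. It is *shared* if $b_1=\dots=b_K$. The ideal risk of a design and the classical optimum are
$$
R(x)=\sum_\tau\pi_\tau\|w-\mu_\tau b_\tau\|_\tau^2,\qquad
\mathcal E_{\mathrm C}=\min_{x\text{ shared}}R(x).
$$
The optimal signs for context $\tau$ form the set
$$
\mathcal M_\tau=\operatorname*{argmin}_{b\in\{\pm1\}^M}\ \min_{\mu\in\mathbb R}\|w-\mu b\|_\tau^2 .
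$$
Since $\mathcal M_\tau=-\mathcal M_\tau$, identifying $b$ with $-b$ does not affect whether these sets have a common element.

**Measurements.** A state on $\mathbb C^d$ is a matrix $\rho\succeq0$ of trace one. By Born's rule, measuring a Hermitian matrix $A$ with $A^2=I$ gives an outcome in $\{\pm1\}$ with mean $\operatorname{Tr}(\rho A)$. Measurements on different factors of a product state are independent, because the trace of a tensor product factorizes. The depolarizing channel with parameter $\eta\in(0,1]$ sends $\rho$ to $\eta\rho+(1-\eta)I/d$.

## 4 Method: One Space of Designs

### 4.1 Encoding and readout

We recall the QRAQ scheme. Let $A_1,\dots,A_K$ be pairwise anticommuting Hermitian matrices on $\mathbb C^d$ with $A_\tau^2=I$. For $K\le3$, Pauli matrices on one qubit will do. Given any design, shared or not, coordinate $j$ is stored as
$$
\rho_j=\frac{I+H_j}{d},\qquad H_j=\frac1{\sqrt K}\sum_{\sigma=1}^K b_{\sigma j}A_\sigma .
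$$
In context $\tau$, the device prepares $S\ge1$ copies of every $\rho_j$ in a product state. It depolarizes each copy and measures $A_\tau$ on it, obtaining outcomes $m_{js}\in\{\pm1\}$. With
$$
\theta=\frac{\eta}{\sqrt K},\qquad \nu=\theta^{-2}-1=\frac K{\eta^2}-1,
$$
the reconstructed row is
$$
\hat w_\tau=\frac{\mu_\tau}{\theta S}\sum_{j=1}^M\sum_{s=1}^S m_{js}e_j .
$$

### 4.2 Risks and gaps

The finite-shot QRAQ optimum is
$$
\mathcal E_{\mathrm Q}(S)=\min_x\sum_\tau\pi_\tau\,\mathbb E\|\hat w_\tau-w\|_\tau^2 .
$$
An *ideal optimizer* is a design $x^\star=(b^\star_\tau,\mu^\star_\tau)_\tau$ that minimizes $R$ over all designs. Define the two gaps and the noise weight of a design by
$$
\Delta^\infty=\mathcal E_{\mathrm C}-R(x^\star),\qquad
\Delta(S)=\mathcal E_{\mathrm C}-\mathcal E_{\mathrm Q}(S),\qquad
V(x)=\sum_\tau\pi_\tau T_\tau\mu_\tau^2\ge0 .
$$
All the minima are attained. There are finitely many sign choices, and for each of them the objective is a sum of nonnegative polynomials of degree at most two, one in each scale.

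## 5 Theoretical Guarantees

**Main separation.** We say that the contexts *disagree* if $\bigcap_\tau\mathcal M_\tau=\emptyset$.

**Theorem 1 (Informal: the separation of Ichikawa and Mishima).** *The ideal gap is nonnegative, and it is positive precisely when the contexts disagree. In that case, any number of shots above $S_0=\nu V(x^\star)/\Delta^\infty$ gives a positive gap. Otherwise no number of shots does. See Theorem A.1.*

The table shows what replaces each part of the original argument.

| Original proof | Proof in Appendix A.1 |
|---|---|
| Spectrum of the encoding operator, with multiplicities | $I+H_j$ is half its own square |
| Variances tracked through the channel, the average and the rescaling, followed by a covariance-matrix decomposition | One expansion over individual shots |
| Steps 1–5: solve for the scales, evaluate both optima, subtract, and prove two implications | A box meets the diagonal exactly when its factors have a common element |
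| Steps 6–8: necessity, the finite-shot objective, and the threshold | The same two bounds, in one line |

The original theorem assumes that $b\Sigma_\tau b^\top>0$ for every sign vector $b$, because its formula for the optimal scale divides by this quantity. We do not use that formula and do not need the assumption.

**A smaller threshold.** Shrinking the ideal scales slightly costs a second-order amount of ideal risk and saves a first-order amount of noise. This improves the threshold on every instance with a positive ideal gap.

**Corollary 2 (Informal: fewer shots suffice).** *Let $R_0$ be the risk of outputting zero. If the contexts disagree, then $S_0$ can be multiplied by the factor $(R_0-\mathcal E_{\mathrm C})/(R_0-R(x^\star))<1$. See Corollary A.2.*

**Corollary 3 (Informal: sharpness).** *On the symmetric family with two inputs and two contexts, the smaller threshold is also necessary, at every noise level. See Corollary A.3.*

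## 6 Scope and limitations

The original proof is already elementary. The simplification consists in removing calculations, and the principles that remain are classical. The original lemmas also establish facts that the main theorem does not need, such as tightness of the coefficient $1/\sqrt K$ and a risk formula allowing correlated noise. We do not reprove those.

The model is unchanged. In particular, $S$ shots use $S$ preparations of each register, while the baseline stores one bit per weight. We claim that the smaller threshold is necessary only on the two-input family.

## 7 Conclusion

The QRAQ separation follows from two facts. The finite-shot risk of a design is $R+(\nu/S)V$ with $V\ge0$, and the sign tuples minimizing $R$ form a box. Testing an ideal optimizer gives the original threshold, and testing a shrunken copy of it gives a smaller one.

## Appendix A: Full proofs

### A.1 The row-wise separation

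The following is the theorem titled "Main separation: per-row signed scale" in Ichikawa and Mishima (2026), without its nondegeneracy hypothesis.

**Theorem A.1.** *In the setting of Sections 3 and 4, let $x^\star$ be any ideal optimizer.*

*(a) We have $\Delta^\infty\ge0$, and $\Delta^\infty>0$ if and only if $\bigcap_\tau\mathcal M_\tau=\emptyset$.*

*(b) If $\bigcap_\tau\mathcal M_\tau=\emptyset$, then $\Delta(S)>0$ whenever*
$$
S>S_0:=\frac{\nu\sum_\tau\pi_\tau T_\tau(\mu_\tau^\star)^2}{\Delta^\infty}.
$$
*Otherwise $\Delta(S)\le0$ for every finite $S$.*

**Proof.** *Step 1: one shot.* The mixed terms of $H_j^2$ cancel in pairs, so $H_j^2=I$ and $I+H_j=\frac12(I+H_j)^2\succeq0$. For $\sigma\ne\tau$, conjugation by $A_\sigma$ negates both $A_\tau$ and $A_\sigma A_\tau$, so both have trace zero. Hence $\rho_j$ is a state, and in context $\tau$,
$$
\mathbb E\,m_{js}=\tfrac1d\operatorname{Tr}\bigl[(I+\eta H_j)A_\tau\bigr]=\theta b_{\tau j}.
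$$

*Step 2: all shots.* Since $m_{js}^2=1$, the independent variables $\xi_{js}=m_{js}/\theta-b_{\tau j}$ have mean zero and variance $\theta^{-2}-1=\nu$. Take the expected squared seminorm of
$$
\hat w_\tau-w=(\mu_\tau b_\tau-w)+\frac{\mu_\tau}{S}\sum_{j,s}\xi_{js}e_j .
$$
Every cross term vanishes, leaving $\|w-\mu_\tau b_\tau\|_\tau^2+\nu\mu_\tau^2T_\tau/S$. Therefore
$$
\mathcal E_{\mathrm Q}(S)=\min_x\Bigl[R(x)+\frac\nu S\,V(x)\Bigr].\tag{1}
$$

*Step 3: the box and the diagonal.* Shared designs are a subset of all designs. Thus $\Delta^\infty\ge0$, with equality exactly when some minimizer of $R$ is shared. The terms of $R$ have positive weights and separate variables, so a design minimizes $R$ exactly when it minimizes every term. The sign tuples of the minimizers therefore form the box $\mathcal M_1\times\dots\times\mathcal M_K$. This box contains a tuple $(c,\dots,c)$ exactly when $\bigcap_\tau\mathcal M_\tau\ne\emptyset$, which proves (a).

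Testing $x^\star$ in (1) gives the left inequality below, and $V\ge0$ gives the right one:
$$
\Delta^\infty-\frac\nu S\,V(x^\star)\ \le\ \Delta(S)\ \le\ \Delta^\infty .
$$
Together with (a), these are the two claims of (b). ∎

### A.2 The smaller threshold

The remaining two results are additions and play no part in the proof above. Put $R_0=\sum_\tau\pi_\tau\|w\|_\tau^2$ and $G=R_0-R(x^\star)$.

**Corollary A.2.** *Suppose that $\Delta^\infty>0$, and let $t_0=(R_0-\mathcal E_{\mathrm C})/G$. Then $0<t_0<1$ and*
$$
\Delta(S)\ge t_0\Delta^\infty\Bigl(1-\frac{t_0S_0}{S}\Bigr).
$$
*In particular, $\Delta(S)>0$ whenever $S>t_0S_0$.*

**Proof.** A shared design can output zero, so $\mathcal E_{\mathrm C}\le R_0$ and $G\ge\Delta^\infty>0$. Hence some context $\tau$ satisfies $\|w-\mu^\star_\tau b^\star_\tau\|_\tau^2<\|w\|_\tau^2$. Use the signs $b_\tau^\star$ in every context, with scale $\mu_\tau^\star$ in context $\tau$ and zero elsewhere. This shows that $\mathcal E_{\mathrm C}<R_0$, so $t_0=1-\Delta^\infty/G$ lies in $(0,1)$.

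Let $tx^\star$ denote $x^\star$ with all scales multiplied by $t$. The polynomial $R(tx^\star)$ has degree at most two, is minimal at $t=1$, and equals $R_0$ at $t=0$. Thus
$$
R(tx^\star)=R(x^\star)+(1-t)^2G .
$$
Also $\nu V(tx^\star)=t^2S_0\Delta^\infty$. Testing $t_0x^\star$ in (1) and using $(1-t_0)G=\Delta^\infty$ gives
$$
\Delta(S)\ge\Delta^\infty-(1-t_0)\Delta^\infty-\frac{t_0^2S_0\Delta^\infty}{S},
$$
which is the stated bound. ∎

### A.3 Sharpness on the two-input family

**Corollary A.3.** *Let $M=K=2$, $\pi_\pm=\frac12$ and $w\ne0$. For $0\le r<1$, put*
$$
\Sigma_\pm=\begin{pmatrix}1&\pm r\\ \pm r&1\end{pmatrix},\qquad r_0=\frac{2|w_1w_2|}{w_1^2+w_2^2}.
$$
*Then $\Delta^\infty>0$ if and only if $r>r_0$. In that case,*
$$
\Delta(S)>0\iff S>t_0S_0=\frac{\nu(1+r_0)}{(1+r)(r-r_0)} .
$$

**Proof.** Absorbing a global sign into each scale, we may use only the sign vectors $u=(1,1)$ and $v=(1,-1)$. They are orthogonal for both covariances, with $\|u\|_\pm^2=2(1\pm r)$ and $\|v\|_\pm^2=2(1\mp r)$.

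Write $w=\alpha u+\beta v$. Negating the second coordinate swaps $u$ with $v$ and swaps the contexts, so we may assume $\alpha^2\ge\beta^2$. By homogeneity we may also assume $\alpha^2+\beta^2=1$. Then $2\alpha^2=1+r_0$.

Put $\varepsilon=\nu/S$, with $\varepsilon=0$ for the classical and ideal problems. Suppose a context uses a sign vector that has squared norm $2\lambda$ there and coefficient $\gamma$ in $w$. Since $T_\pm=2$, the best scale in (1) lowers that context's risk, relative to outputting zero, by
$$
\max_\mu\bigl[4\lambda\gamma\mu-2(\lambda+\varepsilon)\mu^2\bigr]=2\gamma^2f(\lambda),\qquad f(\lambda)=\frac{\lambda^2}{\lambda+\varepsilon}.
$$
Averaging over the contexts at $\varepsilon=0$ gives $R_0-\mathcal E_{\mathrm C}=\max(2\alpha^2,2\beta^2)=1+r_0$. Noise cannot improve a shared design. The two unshared choices $(u,v)$ and $(v,u)$ lower the risk by $f(1+r)$ and $f(1-r)$, respectively. Since $f$ is strictly increasing, the gap is positive exactly when $f(1+r)>1+r_0$, that is, when
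$$
(1+r)(r-r_0)>\varepsilon(1+r_0).
$$
This proves the ideal criterion and gives the explicit threshold.

It remains to identify this threshold with $t_0S_0$. For $r>r_0$, the ideal optimizer uses $(u,v)$ with scales $(\alpha,\beta)$. Hence $G=1+r$, $\Delta^\infty=r-r_0$ and $V(x^\star)=1$. It follows that $S_0=\nu/(r-r_0)$ and $t_0=(1+r_0)/(1+r)$. ∎

For $w=(1,0)$ and $S=\eta=1$, the condition $S>t_0S_0$ reads $r(1+r)>1$, or $r>(\sqrt5-1)/2$. Thus the general bound of Corollary A.2 recovers the range in which Ichikawa and Mishima found that one qubit beats one bit.
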